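# Revenue Monotone Auctions of Identical Items: An Asymptotically Tight Factor of 2, and a Constant Factor for Multiple Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many advertising auctions sell $k$ identical items to bidders who each need a publicly known number of them. This is the Combinatorial Auction with Identical Items (CAII). A mechanism is revenue monotone (RM) if its expected revenue never falls when a bidder joins or raises her bid. Its Price of Revenue Monotonicity (PoRM) is the worst-case ratio of the maximum social welfare to its expected welfare. Goel, Hajiaghayi and Khani gave a randomized truthful RM mechanism for CAII with PoRM $3$.

We give a universally truthful, polynomial-time RM mechanism with PoRM at most $2$. We also prove that, when the number of bidders is unrestricted, every RM mechanism that is truthful in expectation and charges nothing for a zero bid has PoRM at least $2-(\ln\ln k+4)/\ln k$ for $k\ge3$. Hence $2$ is the best constant that holds for all $k$.

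Finally we consider the multigroup problem (MCAII), where all winners must belong to one publicly known group. The same authors obtained PoRM $O(\ln k)$ and argued informally that this order is necessary. We show that it is not, by giving a universally truthful RM mechanism whose PoRM is bounded by a (large) absolute constant.

## 1 Introduction

An online publisher often has to divide one advertising slot among ads of different sizes. A box on a page may hold $k$ text-ads or one image-ad, and a video break of $k$ seconds may hold clips of various lengths. Both are instances of the Combinatorial Auction with Identical Items (CAII): there are $k$ items, and each bidder has a public demand and a private value for receiving that many items.

A publisher that recruits more advertisers, or persuades them to bid more, expects not to lose money by doing so. This requirement is called Revenue Monotonicity (RM). The Vickrey–Clarke–Groves (VCG) mechanism violates it. For example, two image-ads bidding $1$ produce revenue $1$, and the revenue becomes $0$ once two text-ads bidding $1$ arrive.

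Goel and Khani [4] proposed to measure the welfare that an RM mechanism gives up by its Price of Revenue Monotonicity (PoRM). For deterministic mechanisms their bounds grow with $k$. Goel, Hajiaghayi and Khani [5] showed that a randomized mechanism, with RM required in expectation, achieves PoRM $3$. They also studied the multigroup problem MCAII, in which the winners must come from a single group, such as a single ad format. For MCAII they obtained PoRM $2+\ln k$, and offered informal evidence for a lower bound of $\Omega(\ln k)$.

In this paper we determine the best constant for CAII that is valid for all $k$. It is $2$, both for truthfulness in expectation and for universal truthfulness. We also show that MCAII admits a constant PoRM, whatever the numbers of items and groups.

## 2 Related Works

Goel and Khani [4] give a deterministic truthful RM mechanism for CAII with PoRM $O(\ln^2k)$. They prove a lower bound of $\ln k$ for deterministic mechanisms that satisfy anonymity and independence of irrelevant alternatives. The work closest to ours is [5]. To our knowledge, its bounds of $3$ and $2+\ln k$ were the best known for randomized mechanisms. We borrow its idea of randomly cancelling sales so that the expected revenue equals a prescribed monotone quantity. Goel, Khani and Paes Leme [6] study the image-text auction with a different goal, a revenue benchmark based on the core.

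Rastegari, Condon and Leyton-Brown show that RM conflicts with weak maximality for a broad class of deterministic truthful combinatorial auctions [15]. They also construct randomized RM mechanisms [14], which do not aim at a welfare ratio. Ausubel and Milgrom [1] and Dughmi, Roughgarden and Sundararajan [2] relate the revenue monotonicity of VCG to submodularity and to matroids. Hartline [8] shows that, with multi-parameter bidders, raising one value can lower the VCG revenue even in a matching market.

Several of our tools are known. Scaling a fractional VCG outcome by the integrality gap is due to Lavi and Swamy [11], and it yields truthfulness in expectation. Our lower bound uses Myerson's virtual value calculation [13], and its first step is the logarithmic gap between welfare and bidders' utility of Hartline and Roughgarden [9]. Our multigroup mechanism contains a weighted form of the random sampling profit extraction auction of Fiat, Goldberg, Hartline and Karlin [3], which is based on cost sharing [12]. Ha and Hartline [7] give a different extension of that auction to downward-closed environments. We use the memorylessness of exponential noise in a similar way to Kalai and Vempala [10].

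## 3 Our Results and Overview of Techniques

We use the model of [5], recalled in Section 4. Demands and groups are public, a zero bid pays nothing, and RM refers to expected revenue.

**Theorem 1.** For every $k$, CAII has a universally truthful, polynomial-time RM mechanism with PoRM at most $2$.

**Theorem 2.** Let $k\ge3$. Every RM mechanism for CAII that is truthful in expectation and accepts any number of bidders has
$$\mathrm{PoRM}\ \ge\ 2-\frac{\ln\ln k+4}{\ln k}.$$
This holds even if every demand is $1$ or $k$.

**Theorem 3.** For every $k$ and any number of groups, MCAII has a universally truthful RM mechanism with PoRM at most $8424$.

Theorems 1 and 2 leave a gap for each fixed $k$, which vanishes as $k$ grows. Theorem 3 is an asymptotic improvement over $2+\ln k$. We have not optimized its constant, and we make no claim about its running time.

We begin with two approaches that fall short. The standard way to get half of a knapsack optimum is to toss a coin between the greedy prefix and the most valuable bidder. As noted in [5], the greedy prefix is not RM, because one new bidder can make the number of items sold collapse.

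The *fractional* greedy solution does not have this defect, and half of it can be realized by a lottery. The obvious lottery serves the fractional bidder on heads and the prefix on tails. It is not universally truthful, since a bidder who raises her bid may move from heads to tails.

Our mechanism instead reserves heads for the bidder with the *largest demand* in the fractional solution. As long as a bidder stays in that solution, her bid cannot change whether she has this role.

For the lower bound, we first let many image-ads compete, so that almost all the guaranteed welfare is paid as revenue. We then add text-ads that have much larger total value but from which it is costly to collect money. RM forces the mechanism to keep serving image-ads often, and welfare forces it to serve text-ads often.

For MCAII we separate welfare from revenue. Given a budget $B$, a noisy comparison of the groups collects expected revenue at most $5B$ on every profile, and it has good welfare when $B$ is large enough. A separate random sample of bidders determines $B$, and pays exactly what is needed to bring the total revenue up to a monotone target. The difficulty is that many competing groups require a large budget. We give the sampled bidders random cost shares. When there are many groups, the shares are likely to fit the values in one of them, and the sample can then afford the larger budget.

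## 4 Preliminary

Bidder $i$ has a public demand $d_i\in\{1,\dots,k\}$ and a private value $v_i\ge0$. Her price per item is $\mathrm{ppi}_i=v_i/d_i$. We write $d(S)$ and $v(S)$ for sums over a set $S$, and we put $t^+=\max(t,0)$. Bidders and groups have fixed indices, which are used to break ties.

In CAII a set $S$ is *feasible* if $d(S)\le k$. In MCAII the bidders are publicly partitioned into groups, and $S$ must also lie inside one group. Let $\mathrm{OPT}$ be the largest value of a feasible set.

A mechanism always outputs a feasible set. Let $w_i$ be the winning probability of bidder $i$, assumed measurable in the bids, and let $p_i$ be her expected payment. Put $\mathrm{WEL}=\sum_iv_iw_i$ and $\mathrm{REV}=\sum_ip_i$. The mechanism is RM if $\mathrm{REV}$ never decreases when a bidder is added or a bid is raised. Its PoRM is the least $\alpha$ such that $\mathrm{WEL}\ge\mathrm{OPT}/\alpha$ on all profiles.

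As in [5], a bidder who bids zero pays nothing. We write $w_i(t)$ for the winning probability of $i$ when she bids $t$ and the other bids are fixed.

**Fact 1 (Myerson [13]).** A mechanism is truthful in expectation if and only if every $w_i(\cdot)$ is nondecreasing and
$$p_i=v_iw_i(v_i)-\int_0^{v_i}w_i(t)\,dt .$$

For a deterministic mechanism, this says that a winner who raises her bid still wins, and that she pays her *critical value*, the infimum of her winning bids. A mechanism is *universally truthful* if it is a bid-independent distribution over deterministic truthful mechanisms. Our mechanisms charge critical values for each outcome of their random choices.

## 5 Combinatorial Auction with Identical Items

Sort the bidders by nonincreasing ppi, breaking ties by index. Let $C_i$ be the total demand of the bidders before $i$. The fractional greedy solution is
$$x_i=\min\{1,\ (k-C_i)^+/d_i\}.$$

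**Definition 1.** The *support* is $S=\{i:C_i<k\}=\{i:x_i>0\}$. The *bulky bidder* is the member of $S$ with the largest demand, with ties broken by index.

Mechanism $\mathcal M$ tosses a fair coin and draws $U$ uniformly from $[0,1)$.

- On heads, the bulky bidder $i$ wins if $x_i>U$.
- On tails, every non-bulky bidder $i$ with $x_i>U$ wins.

Thus $w_i=x_i/2$ for every bidder.

**Observation 1.** The winning set is feasible.

*Proof.* On heads there is at most one winner. Removing the last member of $S$ leaves total demand less than $k$. The same is then true if we remove the bulky bidder instead, which covers tails. ∎

**Lemma 1.** Fix the other bids, and suppose that bidder $i$ is in the support at bids $t<t'$. Then she is bulky at both bids or at neither. Consequently $\mathcal M$ is universally truthful.

*Proof.* We use primes for quantities at bid $t'$. For $j\ne i$ we have $C'_j\ge C_j$, so $S'\subseteq S$.

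Let $j\in S\setminus S'$. Then $i$ has overtaken $j$, and $C'_j=C_j+d_i\ge k$. At bid $t$, bidder $j$ precedes $i$ and $i\in S$, so $C_j+d_j\le C_i<k$. Hence $d_j<d_i$. Only bidders with strictly smaller demand than $i$ leave the support, which proves the first claim.

Since $x_i$ is nondecreasing in $v_i$, the allocation is monotone for every outcome of the coin and of $U$. ∎

Next we compute the revenue. For $z\ge0$ let $A_z=\{i:\mathrm{ppi}_i>z\}$. For a set $A$ of bidders define
$$e(A)=(d(A)-k)^+,\qquad r(A)=\min\{k,d(A)\}-\sum_{i\in A}\big(d_i-e(A)\big)^+ .$$

**Lemma 2.** The expected revenue of $\mathcal M$ is $\frac12\int_0^\infty r(A_z)\,dz$.

*Proof.* Each $A_z$ is a prefix of the order, so $\sum_{i\in A_z}d_ix_i=\min\{k,d(A_z)\}$. Integrating over $z$ gives
$$\sum_iv_ix_i=\int_0^\infty\min\{k,d(A_z)\}\,dz.\tag{1}$$

Let $z<\mathrm{ppi}_i$ differ from every bidder's ppi. If $i$ bids $d_iz$, her predecessors are $A_z\setminus\{i\}$. Therefore
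$$d_i\,x_i(d_iz)=\min\{d_i,(k-d(A_z)+d_i)^+\}=\big(d_i-e(A_z)\big)^+ .$$
It follows that $\int_0^{v_i}x_i(t)\,dt=\int_0^{\mathrm{ppi}_i}(d_i-e(A_z))^+\,dz$. Sum this over $i$, subtract it from (1), and apply Fact 1 with $w_i=x_i/2$. ∎

**Lemma 3.** $\mathcal M$ is revenue monotone.

*Proof.* A new bidder or a higher bid can only enlarge each $A_z$. So it suffices to show that $r(A\cup\{j\})\ge r(A)$ for $j\notin A$.

First, $r$ is nonnegative. If $d(A)\le k$, then $r(A)=0$. If $d(A)>k$, the sum in $r(A)$ either vanishes or has a positive term, and in the latter case it is at most $d(A)-e(A)=k$. This settles the case $d(A)\le k$ of the claim.

Now let $d(A)>k$. Adding $j$ leaves the minimum equal to $k$ and raises $e$ by $d_j$. The old terms of the sum do not increase, and the new term is zero. ∎

**Lemma 4.** $\mathrm{PoRM}(\mathcal M)\le2$.

*Proof.* A feasible set $O$ has $v(O)=\int_0^\infty d(O\cap A_z)\,dz$. This is at most the right side of (1), which equals $2\,\mathrm{WEL}$. ∎

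The outcome of $\mathcal M$ depends on the bids only through the sorted order. The critical value of a winner $i$ is therefore $0$ or $d_i\cdot\mathrm{ppi}_j$ for some $j$, and it can be found in polynomial time. This completes the proof of Theorem 1.

## 6 Lower Bound for Identical Items

Fix an RM mechanism that is truthful in expectation and has $\mathrm{WEL}\ge\rho\cdot\mathrm{OPT}$ on all profiles, where $\rho>0$. *Image bidders* have demand $k$, and *text bidders* have demand $1$. The first lemma is the money burning argument of [9].

**Lemma 5.** For every $\varepsilon>0$ there is a profile of image bidders, with highest value $a>0$, on which $\mathrm{REV}\ge(\rho-\varepsilon)a$.

*Proof.* Give $n$ image bidders independent exponential values with mean $1$. With the other values fixed,
$$\mathbb E\int_0^{v_i}w_i(t)\,dt=\int_0^\infty e^{-t}w_i(t)\,dt=\mathbb E\,w_i(v_i).$$
At most one bidder wins, so Fact 1 gives
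$$\mathbb E\,\mathrm{REV}\ \ge\ \mathbb E\,\mathrm{WEL}-1\ \ge\ \rho\,\mathbb E\max_iv_i-1 .$$
Choose $n$ so that $\mathbb E\max_iv_i=\sum_{j\le n}1/j\ge1/\varepsilon$. Then $\mathrm{REV}-(\rho-\varepsilon)\max_iv_i$ has nonnegative mean, so it is nonnegative with positive probability. ∎

**Lemma 6.** For all $\gamma\in(0,1)$ and $H>1$,
$$\rho\,(2-\gamma-H^{-\gamma})\ \le\ 1+\tfrac12\sqrt{H/k}.$$

*Proof.* Fix the profile of Lemma 5. Add $k$ text bidders with values $cZ_1,\dots,cZ_k$, where $c=a/(kH^\gamma)$. The $Z_i$ are independent, take values in $[1,H]$, and satisfy
$$\Pr[Z_i\ge t]=t^{\gamma-1}\qquad(1\le t\le H).$$
So $Z_i$ has density $(1-\gamma)t^{\gamma-2}$ on $(1,H)$ and an atom of mass $\pi=H^{\gamma-1}$ at $H$. We estimate
$$Q=\mathbb E\big[\gamma\,\mathrm{WEL}+(1-\gamma)\,\mathrm{REV}\big]$$
in two ways.

*From below.* The text bidders form a feasible set, and $\gamma\,\mathbb EZ_i=\gamma+H^\gamma-1\ge H^\gamma-1$. Hence
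$$\gamma\,\mathbb E\,\mathrm{WEL}\ge\rho ck(H^\gamma-1)=\rho a(1-H^{-\gamma}).$$
By RM, the revenue is at least $(\rho-\varepsilon)a$ for every realization. Therefore
$$Q\ge\rho a(2-\gamma-H^{-\gamma})-\varepsilon a.\tag{2}$$

*From above.* By Fact 1, bidder $i$ contributes the expectation of $v_iw_i-(1-\gamma)\int_0^{v_i}w_i(t)\,dt$ to $Q$. For an image bidder this is at most $a\,\mathbb Ew_i$.

For a text bidder, fix the other values and put $f(t)=w_i(ct)$. Her contribution is
$$c\Big(H\pi f(H)+(1-\gamma)\int_1^Ht^{\gamma-1}f(t)\,dt-(1-\gamma)\int_0^H\Pr[Z_i>t]\,f(t)\,dt\Big).$$
The two integrals agree on $[1,H]$, so this is at most $cH\pi f(H)=cH\,\mathbb E[w_i\mathbf 1_{Z_i=H}]$.

Let $K$ be the number of text bidders with $Z_i=H$. Let $q$ be the probability that an image bidder wins on the realized profile. Every text bidder has $w_i\le1-q$, and $cH=a/(k\pi)$. Thus
$$Q\le a\,\mathbb E\Big[q+(1-q)\frac K{k\pi}\Big]\le a\,\mathbb E\max\Big\{1,\frac K{k\pi}\Big\}=a\Big(1+\frac{\mathbb E|K-k\pi|}{2k\pi}\Big).$$
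The variable $K$ is binomial with mean $k\pi$, so $\mathbb E|K-k\pi|\le\sqrt{k\pi}$. Since $\pi\ge1/H$, we get $Q\le a\big(1+\frac12\sqrt{H/k}\big)$. Combine this with (2), divide by $a$, and let $\varepsilon\to0$. ∎

*Proof of Theorem 2.* Let $L=\ln k>1$, and take $\gamma=(\ln L)/L\in(0,1)$ and $H=k/L^2>1$. Since $(\ln L)^2/L\le4/e^2$,
$$H^{-\gamma}=\frac1L\exp\Big(\frac{2(\ln L)^2}{L}\Big)\le\frac3L .$$
Lemma 6 now gives
$$\frac1\rho\ \ge\ \frac{2-(\ln L+3)/L}{1+1/(2L)}\ \ge\ 2-\frac{\ln L+4}{L}.\qquad∎$$

## Appendix A. Multigroup Combinatorial Auction with Identical Items

Here we prove Theorem 3. We first describe two subroutines and their critical values. We then combine them and prove truthfulness and RM. Last, we bound the PoRM.

The following random choices are made independently of one another and of the bids.

- Each bidder is placed uniformly at random in the *market* $N_0$, in *side* $N_1$, or in *side* $N_2$.
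- One of three *modes* is chosen uniformly, and it gives every bidder a weight $\lambda_i$. In the first mode $\lambda_i=1$. In the second $\lambda_i=d_i$. In the third the weights are independent, with $\Pr[\lambda_i=t]=2^{-t}$ for $t=1,2,\dots$.
- Each group $g$ draws $J_g$ from the exponential distribution with rate $3$.

The first subroutine uses only the two sides. For $b\in\{1,2\}$ let
$$s_b=\max\Big\{\lambda(S)\min_{i\in S}\frac{v_i}{\lambda_i}\ :\ \emptyset\ne S\subseteq N_b,\ S\text{ feasible}\Big\},$$
with $s_b=0$ if $N_b$ is empty. Put $R=\min\{s_1,s_2\}$.

**Definition 2 (Extract).** On each side, list the nonempty feasible sets by nonincreasing weight, breaking ties in a fixed way. The *target* of side 1 is $s_2$, and the target of side 2 is $s_1$. The *share* of $i$ in a set $S$ is $\lambda_i/\lambda(S)$ times her side's target.

Side 1 selects its first set in which every member bids at least her share. Side 2 selects its first set in which every member bids strictly more than her share. A side selects nothing if it has no such set or if its target is $0$. The selected bidders win.

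**Lemma 7.** Extract is feasible and monotone, and the winners' critical values sum to $R$. The target of a winning side equals $R$.

*Proof.* Side 1 selects a set exactly when $s_1\ge s_2>0$, and side 2 exactly when $s_2>s_1>0$. So nobody wins if $R=0$. Otherwise exactly one side selects a set $S$, and its target is $R$.

Let $i\in S$ have share $\tau_i=R\lambda_i/\lambda(S)$. Her target does not depend on her bid. Her share in any earlier set containing her is at most $\tau_i$. So every earlier set fails because of some other bidder, and it still fails whatever $i$ bids. Hence $S$ is selected at every bid of $i$ above $\tau_i$. Her share in $S$ and in later sets is at least $\tau_i$, so she loses at every bid below $\tau_i$. Finally, $\sum_{i\in S}\tau_i=R$. ∎

The second subroutine uses only the market. It takes a budget $B\ge0$ as a parameter.

**Definition 3 (Select$(B)$).** Do the following for each group $g$.

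1. Sort its market bidders by nonincreasing ppi, breaking ties by index. Let $P_g$ be the longest prefix with total demand at most $k$. Let $z_g$ be the ppi of the next bidder, or $0$ if there is none. *Discard* the group if $z_g\,d(P_g)>B$.
2. Let $a_1\ge a_2\ge\cdots$ be the values in $P_g$, followed by zeros. For real $t\ge0$ put
$$T_g(t)=\int_0^ta_{\lceil s\rceil}\,ds=\max\Big\{\sum_{i\in P_g}\xi_iv_i:\ 0\le\xi_i\le1,\ \sum_i\xi_i\le t\Big\}.$$
3. Call the group *saturated* if $T_g(\lceil J_g\rceil)>B$, or if $ja_j>B$ for some $j$. Its *score* $\sigma_g$ is $\infty$ if it is saturated, and $v(P_g)+T_g(J_g)$ otherwise.

Among the groups that were not discarded, if there are any, choose the one with the highest score, breaking ties by group index. Its set $P_g$ wins.

**Lemma 8.** For fixed $B$ and $(J_g)$, Select$(B)$ is feasible and monotone. On every profile, its expected revenue over $(J_g)$ is at most $5B$.

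*Proof.* Suppose a member $i$ of $P_g$ raises her bid, or changes it to any number above $d_iz_g$. Then $P_g$ and $z_g$ do not change. Given $P_g$, the score is nondecreasing in each bid, so the rule is monotone. Feasibility is immediate.

Let $g$ be the chosen group. Since it was not discarded, $\sum_{i\in P_g}d_iz_g\le B$.

*Suppose $g$ is saturated.* If $T_g(\lceil J_g\rceil)>B$, let $I$ consist of the $\lceil J_g\rceil$ highest bidders of $P_g$ (all of them if there are fewer), and put $t_i=Bv_i/v(I)$ for $i\in I$. Otherwise $ja_j>B$ for some $j$. In that case let $I$ consist of the $j$ highest bidders, and put $t_i=B/j$ for $i\in I$. In both cases put $t_i=0$ outside $I$.

If a single winner $i$ changes her bid to any number above $\max\{d_iz_g,t_i\}$, the group stays saturated and is still chosen. Her critical value is thus at most $d_iz_g+t_i$, and the revenue is at most $2B$.

*Suppose $g$ is not saturated.* Let $h$ be the highest score of another group that was not discarded, or $0$ if there is none. Put $\Delta=\sigma_g-h\ge0$. While $P_g$ is unchanged, lowering one bid by $\delta$ lowers the score by at most $2\delta$. So the critical value of $i$ is at most $d_iz_g+(v_i-\Delta/2)^+$.

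The $\lceil J_g\rceil$ highest bidders have total value at most $B$. The remaining ones have values at most $\bar a=a_{\lceil J_g\rceil}$. For each $t>0$, at most $B/t$ of them have value above $t$, because $ja_j\le B$ for all $j$. Hence their terms $(v_i-\Delta/2)^+$ sum to at most $B\ln^+(2\bar a/\Delta)$, and to $0$ if $\bar a=0$. Here $\ln^+$ denotes the positive part of $\ln$.

Now fix the variables of all other groups. The score of $g$ is nondecreasing in $J_g$, so the values of $J_g$ at which $g$ is chosen form an upward-closed interval. Let $J^0$ be its infimum. In the unsaturated case, $v(P_g)+T_g(t)\ge h$ for all $t\in(J^0,J_g]$. Therefore
$$\Delta\ge T_g(J_g)-T_g(J^0)\ge\bar a\,(J_g-J^0).$$

In both cases, then, the revenue is at most $2B+B\ln^+(2/X)$, where $X=J_g-J^0$. Conditional on the other groups' variables and on $g$ being chosen, $X$ is exponential with rate $3$, by memorylessness. Hence
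$$\mathbb E\ln^+(2/X)=\int_0^2\frac{\Pr[X<t]}t\,dt\le\int_0^2\min\{3,1/t\}\,dt=1+\ln6<3 .$$
Averaging over the chosen group gives the bound $5B$. ∎

Let $\Lambda$ be the expected revenue of Select$(10R)$ over $(J_g)$. It depends on the bids only through $R$ and the market bids. By Lemma 8, $0\le\Lambda\le50R$.

**Definition 4 (Mechanism $\mathcal M'$).** Independently choose one of three branches.

1. With probability $1/52$, run a single-winner second price auction among all bidders.
2. With probability $1/52$, run Select$(10R)$.
3. With probability $50/52$, draw $U$ uniformly from $[0,1]$. Run Extract if $R>0$ and $U\ge\Lambda/(50R)$. Otherwise sell nothing.

Let $V_1\ge V_2$ be the two highest values among all bidders, where a missing value counts as $0$.

**Lemma 9.** $\mathcal M'$ is universally truthful and revenue monotone.

*Proof.* Fix all random choices. The first branch is truthful. In the second branch only market bidders can win, and they cannot affect $R$, so Lemma 8 applies.

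Consider the third branch. Whenever Extract would select bidder $i$, the number $R$ equals her side's target, which does not depend on her bid. The test on $U$ thus has the same result at all bids at which she would be selected. So either she never wins, or Lemma 7 applies to her unchanged.

Conditional on the partition and the weights, the expected revenue is
$$\frac{V_2}{52}+\frac{\Lambda}{52}+\frac{50}{52}\Big(R-\frac\Lambda{50}\Big)=\frac{V_2+50R}{52}.$$
When a bid is raised or a bidder is added, use the same mode, and the same placements and weights for the old bidders. Then none of $V_2$, $s_1$ and $s_2$ decreases. This proves RM. ∎

It remains to show that the budget $10R$ is often large enough. Fix the profile, and call the bidder with value $V_1$ the *top bidder*, breaking ties by index. Call a set *light* if it is feasible and does not contain the top bidder. Define
$$\Phi=\max_{S\ne\emptyset\text{ light}}\ \max\Big\{|S|\min_{i\in S}v_i,\ \ d(S)\min_{i\in S}\mathrm{ppi}_i\Big\},$$
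$$Y_g=\max\{v(S):S\text{ is a light subset of group }g,\ |S|\le\lceil J_g\rceil\},$$
and $Y=\max\{\Phi,\max_gY_g\}$. An empty maximum is $0$. The only randomness in $Y$ comes from $(J_g)$. Let $y$ be a median of $Y$, so that $\Pr[Y\le y]\ge1/2$ and $\Pr[Y\ge y]\ge1/2$. Let $O$ be an optimal feasible set.

**Observation 2.** If the top bidder is not in the market and $B\ge Y$, then Select$(B)$ has welfare at least $\frac12\big(v(O\cap N_0)-V_1\big)$.

*Proof.* Every subset of every $P_g$ is light. So $z_gd(P_g)\le\Phi$, $ja_j\le\Phi$ for all $j$, and $T_g(\lceil J_g\rceil)\le Y_g$. No group is discarded or saturated, and therefore $v(P_g)\le\sigma_g\le2v(P_g)$ for all $g$. The welfare is thus at least $\frac12\max_gv(P_g)$.

In the group $g$ containing $O$, the fractional greedy solution on the market bidders uses $P_g$ and at most one more bidder. Hence $v(O\cap N_0)\le v(P_g)+V_1$. ∎

**Lemma 10.** Let $\mathcal E$ be the event that the top bidder is not in the market and $10R\ge y$. For every bidder $i$ other than the two highest,
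$$\Pr[\mathcal E\mid i\in N_0]\ge2/27 .$$

*Proof.* The claim is clear if $y=0$. Otherwise rescale the values so that $y=10$. We then need $R\ge1$.

If $V_2\ge1$, then with probability $2/9$ the two highest bidders lie on opposite sides. Their singletons give $R\ge1$, and we are done.

Assume from now on that $V_2<1$, so that all members of light sets have value below $1$. We find an event of probability at least $1/9$ that implies $R\ge1$ and is independent of the placements of $i$ and the top bidder. This suffices, since the top bidder avoids the market with probability $2/3$.

We use the following consequence of the definition of $s_b$. If $S\subseteq N_b$ is feasible and the numbers $t_l\le v_l$, for $l\in S$, are proportional to the weights, then $s_b\ge\sum_{l\in S}t_l$.

*Case 1: $\Phi\ge10$.* In one of the first two modes there is a light set $S$ such that $t_l=10\lambda_l/\lambda(S)\le v_l<1$ for all $l\in S$. Condition on this mode, which has probability $1/3$.

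Let $\mu=\sum_{l\in S\setminus\{i\}}t_l\ge9$, and let $X_b$ be the part of this sum that falls on side $b$. It has mean $\mu/3$ and variance at most $2\mu/9$. By the one-sided Chebyshev inequality,
$$\Pr[X_b\le1]\le\frac{2\mu}{2\mu+(\mu-3)^2}\le\frac13 .$$
So with probability at least $1/3$ both $X_1$ and $X_2$ exceed $1$, and then $R\ge1$. The overall probability is at least $1/9$.

*Case 2: $\Phi<10$.* Then $\Pr[\max_gY_g\ge10]\ge1/2$. Condition on the third mode, which has probability $1/3$.

Consider a group $g$ that contains a light set of value at least $10$. (Other groups never have $Y_g\ge10$.) Let $S$ be such a set of minimum size $j$. Since $j\ge11$,
$$\Pr[Y_g\ge10]=\Pr[J_g>j-1]=e^{-3(j-1)}\le12^{-j}.\tag{3}$$

Put $u=5/j$, and for $l\in S$ put $m_l=\lfloor10v_l/(u\,v(S))\rfloor$. Then
$$um_l\le v_l<1,\qquad\sum_{l\in S}m_l\le2j,\qquad\sum_{l\in S}um_l\ge10-ju=5 .$$
Remove $i$ and all bidders with $m_l=0$ from $S$. The remaining numbers $um_l$ are each below $1$ and sum to at least $4$. So the remaining bidders can be split into sets $S_1$ and $S_2$, on each of which these numbers sum to at least $1$.

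Let $F_g$ be the event that, for $b=1,2$, every $l\in S_b$ lies on side $b$ and has weight $m_l$. This event implies $R\ge1$. By (3),
$$\Pr[F_g]\ge3^{-j}2^{-2j}=12^{-j}\ge\Pr[Y_g\ge10].$$
The events $F_g$ are independent across groups, and so are the events $\{Y_g\ge10\}$. Hence some $F_g$ occurs with probability at least $\Pr[\max_gY_g\ge10]\ge1/2$. The overall probability is at least $1/6$. ∎

**Lemma 11.** $\mathrm{PoRM}(\mathcal M')\le8424$.

*Proof.* Each bidder lies in the market with probability $1/3$. By Lemma 10,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,v(O\cap N_0)\big]\ge\frac2{81}\,(\mathrm{OPT}-2V_1).$$
The event $Y\le y$ has probability at least $1/2$, and it is independent of the partition and the weights. When it occurs together with $\mathcal E$, Observation 2 applies with $B=10R$. So the expected welfare of Select$(10R)$ is at least
$$\frac14\,\mathbb E\Big[\mathbf 1_{\mathcal E}\big(v(O\cap N_0)-V_1\big)^+\Big]\ \ge\ \frac14\Big(\frac2{81}(\mathrm{OPT}-2V_1)-V_1\Big)\ \ge\ \frac{\mathrm{OPT}}{162}-V_1 .$$
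The second price auction has welfare $V_1$. Each of these two branches has probability $1/52$, so $\mathrm{WEL}\ge\mathrm{OPT}/(52\cdot162)=\mathrm{OPT}/8424$. ∎

Lemmas 9 and 11 prove Theorem 3.
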